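# Nearly parametric prediction and transfer with learned interaction laws in systems of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interaction law is usually learned in order to make predictions, often for more agents than were observed. Existing guarantees bound the prediction error by the error of the kernel, which is of order $M^{-s/(2s+1)}$ for $M$ noisy samples and smoothness $s$. We show that prediction is a much easier problem. A smoothed least squares estimator predicts nondegenerate trajectories at the rate $\sqrt{\log M/M}$. The rescaled error converges to a sum of Gaussian kicks, delivered when a pairwise distance turns around. Smoothness affects only the limiting variance, which matches a local minimax lower bound, including the constant. For transfer to a system of $N'$ agents, the minimax error over the whole smoothness class is $M^{-1/2}+N'^{-1/2}M^{-s/(2s+1)}$, so larger systems are easier to predict. For kernels that are nowhere constant, we obtain a nearly parametric bound that is uniform in $N'$. The limit law extends to singular kernels, including Lennard-Jones.

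## 1 Introduction

Models of interacting particles, cells, animals and opinions are useful because they describe experiments that have not yet been performed. A law fitted to a few agents is run from new initial conditions, and then in larger populations.

How accurate can such predictions be when the form of the law is unknown? Lu, Maggioni, Tang and Zhong [1] showed that a distance-based kernel can be learned at the rate of one-dimensional nonparametric regression. They passed from kernels to trajectories by Grönwall's inequality. Their experiments raised two further issues. The trajectory bound often appeared pessimistic, and a kernel learned from $N$ agents often predicted the motion of $4N$ agents well.

We treat prediction as a statistical problem in its own right. An agent averages the error in the kernel twice: over time, as its distances to the others change, and over the other agents. The first average removes the nonparametric loss up to a logarithm, whose coefficient we compute. The second removes it altogether in sufficiently large systems. Thus, for finite-time prediction, knowing a correct parametric family improves the rate by very little.

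Section 2 defines the estimator, Section 3 states the results and compares them with earlier work, and Section 4 treats singular kernels. The proofs are in the Supplemental Information (SI).

## 2 Predicting with learned interaction kernels

Consider $N\ge2$ agents in $\mathbb R^d$ governed by

$$\dot x_i=\frac1N\sum_{j=1}^N\phi(r_{ij})(x_j-x_i),\qquad r_{ij}=|x_j-x_i|.\tag{1}$$

We work with the force $F(r)=\phi(r)r$. Indexing unordered pairs by $p$, we write (1) as

$$\dot X=f_F(X)=-\frac1N\sum_pF(r_p)\nabla r_p .$$

The same notation is used for any number of agents. Fix $s\ge2$ and let

$$\mathcal K=\{\phi\in C^s([0,\infty)):\ \operatorname{supp}\phi\subset[0,R],\ \|\phi\|_{C^s}\le S\}.$$

**Data.** In each of $M$ independent experiments, the $N$ initial positions are i.i.d. with a continuous density satisfying $0<\mu_0(x)\le C(1+|x|)^{-d-1}$. Gaussian densities qualify. At fixed times $0=t_1<\dots<t_L$ we observe the positions $X^m(t_l)$ and the velocities

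$$V^m_l=f_F(X^m(t_l))+\sigma\varepsilon^m_l .$$

The $\varepsilon_l^m$ are independent standard Gaussian vectors, independent of the positions, and $\sigma\ge0$. The theory in [1] has $\sigma=0$. The case $L=1$, $\sigma>0$ is the model in which $M^{-s/(2s+1)}$ is the minimax rate for the kernel [4].

**Estimator.** Let $n=\lfloor M/\log^2M\rfloor$. Let $\mathcal H_n$ consist of the step functions on $[0,R]$ with knots $R(k/n)^{1/d}$, extended by zero. As in [1], first solve a least squares problem:

$$\widetilde F\in\operatorname*{arg\,min}_{u\in\mathcal H_n}\sum_{m,l}|V_l^m-f_u(X^m(t_l))|^2 .$$

We then smooth, using a bandwidth that reflects the scarcity of short distances. Fix a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{a\in2^{\mathbb Z}}\chi(r/a)=1$. Fix a smooth even $K$, supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor+1$. Write $K_h=h^{-1}K(\cdot/h)$. For $\gamma\in[\frac1{2s+1},\frac14]$, set

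$$\mathcal Su=\sum_{a\in2^{\mathbb Z}\cap[a_0,4R]}\chi(\cdot/a)\,(K_{h_a}*u),\qquad h_a=\min\Big\{\frac a4,(Ma^{d-1})^{-\gamma}\Big\},\qquad a_0^{d+2}=\frac{\log^2M}{M}.$$

The estimator is $\widehat F=\mathcal S\widetilde F$. It is replaced by zero if its Lipschitz constant exceeds $1+\sup_{\phi\in\mathcal K}\operatorname{Lip}(\mathcal SF)$. This threshold is bounded in $M$.

**Target.** From now on, $X(t)$ denotes a trajectory of $N'\ge2$ agents on a fixed interval $[0,T]$, with an initial condition independent of the data. The prediction $\widehat X(t)$ solves $\dot{\widehat X}=f_{\widehat F}(\widehat X)$ from the same initial condition. Errors are measured per agent:

$$\|X\|^2=\frac1{N'}\sum_i|x_i|^2 .$$

### 2.1 Different prediction regimes

We consider three regimes.

- *A given trajectory:* $N'$ and $X(0)$ are fixed (Theorem 3.2).
- *The worst kernel:* $N'$ is arbitrary, and the risk is maximized over $\mathcal K$ (Theorem 3.3).
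- *A given kernel:* $\phi$ is fixed, and $N'$ may depend on $M$ in any way (Theorem 3.4).

For random targets we use one of the following conditions. The target density $\mu$ need not be related to $\mu_0$.

**(A)** The $x_i(0)$ are i.i.d. with a Lipschitz density $\mu$ satisfying $\int_{\{\mu>0\}}|\nabla\mu|^2/\mu<\infty$.

**(B)** Condition (A) holds, $\{\mu>0\}$ is bounded and convex, $d\ge2$, and $\phi$ is not constant on any subinterval of $(0,R)$.

### 2.2 Example: a closest approach

Here is the heuristic behind the rate. Above the smoothing scale $h$, the error $\delta=\widehat F-F$ resembles white noise of size $M^{-1/2}$. A pair of agents feels this error through $\int\delta(r(t))\,dt$.

If $\dot r$ stays away from zero, this is the integral of $\delta$ against a bounded function, and its variance is $O(1/M)$. At a closest approach, $r(t)\approx r_*+ct^2$, so the weight behaves like $(r-r_*)^{-1/2}$. Its square just fails to be integrable, and the variance becomes $\log(1/h)/M$.

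## 3 Prediction Theory

### 3.1 Information density and turning events

Let $\rho$ be the density of $r_{12}$ in the training system, averaged over the observation times. This is the measure $\rho_T^L$ of [1]. Put

$$w=\frac{L(N-1)}N\,\rho .$$

**Definition (Regular target).** A *turning event* $\tau$ consists of a pair $p_\tau$ and a time $u_\tau\in[0,T]$ with $\dot r_{p_\tau}(u_\tau)=0$ and $r_\tau:=r_{p_\tau}(u_\tau)\le R$. The target is *regular* if its agents are distinct and every turning event satisfies

$$u_\tau>0,\qquad r_\tau<R,\qquad \ddot r_\tau:=\ddot r_{p_\tau}(u_\tau)\ne0 .$$

A regular target has finitely many turning events.

**Proposition 3.1.** Let $\phi\in\mathcal K$.

(a) Under (B), there is a set $\mathcal G$ of initial conditions, of probability at least $1-Ce^{-cN'}$, on which almost every target is regular.

(b) If $d\ge2$, $N'\ge4$, and $\phi\not\equiv0$ is real analytic on $(0,R)$, then almost every target whose distances stay in $(0,R)$ is regular.

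(c) If $d\ge2$, $\phi\not\equiv0$, and $N'$ is large enough, turning events occur for a nonempty open set of initial conditions.

### 3.2 The limit law of the prediction error

Let $J(t,u)=\partial X(t)/\partial X(u)$ be the linearized flow. Attach a standard Gaussian variable $\xi_\tau$ to each turning event. Two events share a variable if they have the same $r_\tau$ and the same sign of $\ddot r_\tau$. Distinct variables are independent. Define

$$Z(t)=\frac1{N'}\sum_{\tau:\,u_\tau<t}\sqrt{\frac{2}{w(r_\tau)\,|\ddot r_\tau|}}\;J(t,u_\tau)\,\nabla r_{p_\tau}(X(u_\tau))\;\xi_\tau .$$

**Theorem 3.2.** Let $\phi\in\mathcal K$ and fix a regular target.

(a) For every $t\le T$, we have $\widehat X(t)-X(t)=O_P(\sqrt{\log M/M})$. Jointly at any finite set of times other than the $u_\tau$,

$$\sqrt{\frac M{\log M}}\,\big(\widehat X(t)-X(t)\big)\ \Longrightarrow\ \sigma\sqrt\gamma\,Z(t).$$

(b) Suppose $L=1$, $\sigma>0$ and $\|\phi\|_{C^s}<S$. Let $X_\psi$ be the trajectory from $X(0)$ with kernel $\psi$. For every time $t$ other than the $u_\tau$, every $v\in\mathbb R^{dN'}$ and every $\epsilon>0$,

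$$\liminf_{M\to\infty}\frac M{\log M}\,\inf_Y\sup_{\substack{\psi\in\mathcal K\\ \|\psi-\phi\|_{C^s}\le\epsilon}}\mathbb E_\psi\big(Y-v\cdot X_\psi(t)\big)^2\ \ge\ \frac{\sigma^2}{2s+1}\operatorname{Var}\big(v\cdot Z(t)\big).$$

The infimum is over all estimators.

With $\gamma=1/(2s+1)$, the variance in (a) equals the lower bound in (b). The bandwidth exponent $\gamma=1/4$ does not depend on $s$ and loses only a constant.

The logarithm is unavoidable once a turning event has occurred. Just after the first turning time, each independent Gaussian in $Z$ multiplies an invertible image of a positive combination of the vectors $\nabla r_p$. Such a combination is nonzero, because $X\cdot\nabla r_p=r_p>0$.

### 3.3 Optimal rates of transfer

**Theorem 3.3.** Assume (A) and take $\gamma=1/(2s+1)$. There are $C$ and $M_0$ such that, for all $M\ge M_0$ and all $N'\ge2$,

$$\sup_{\phi\in\mathcal K}\mathbb E\sup_{t\le T}\|\widehat X(t)-X(t)\|^2\le C\Big(\frac1M+\frac1{N'}M^{-\frac{2s}{2s+1}}\Big).$$

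If $L=1$ and $\sigma>0$, every predictor $Y$ based on the data and $X(0)$ satisfies

$$\sup_{\phi\in\mathcal K}\mathbb E\|Y-X(T)\|^2\ge c\Big(\frac1M+\frac1{N'}M^{-\frac{2s}{2s+1}}\Big),$$

with $c>0$ independent of $M\ge M_0$ and $N'$.

One estimator is therefore optimal for all target sizes. Its rate is exactly parametric when $N'\ge M^{1/(2s+1)}$, with no nondegeneracy assumption.

The second term of the lower bound comes from kernels near zero, for which the agents hardly move. For a fixed kernel that is nowhere constant, it can be replaced by a logarithmic factor.

**Theorem 3.4.** Let $\phi\in\mathcal K$, assume (B), and take $\gamma=1/4$. With $\mathcal G$ as in Proposition 3.1(a), for all $M\ge M_0$ and all $N'$,

$$\sup_{t\le T}\mathbb E\big[\|\widehat X(t)-X(t)\|^2\,\mathbf 1_{\mathcal G}\big]\le C\,\frac{\log^2M}{M}.$$

The constants may depend on $\phi$, but not on $M$ or $N'$.

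The errors are bounded, so the indicator can be dropped when $N'\ge C'\log M$.

The trajectory estimates in [1, Proposition 3.4], and their heterogeneous and second order versions [2, 3], inherit the rate for the kernel. That rate cannot be improved in the noisy snapshot model [4]. Work on large systems [5, 6, 7] estimates kernels, drifts or dictionary coefficients from observations of the large system itself. We know of no earlier nearly parametric prediction rate for a nonparametric interaction kernel, or minimax rate for transfer between sizes.

Several ideas have precedents elsewhere. Koltchinskii, Sakhanenko and Cai [8] showed that integral curves of a noisy vector field can be estimated faster than the field itself, and proved a limit theorem by linearization. This is an instance of the plug-in phenomenon [9]. The rate $\sqrt{\log M/M}$, with a smoothness-dependent constant, also arises from an inverse square root singularity in Wicksell's problem [10, 11]. Here the dynamics creates those singularities, and their effect must be controlled uniformly in the number of agents.

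### 3.4 A performance measure for large systems

Theorem 3.3 rests on an inequality that applies to any Lipschitz estimator.

**Proposition 3.5.** Let $\phi\in\mathcal K$ and assume (A). Let $\widehat F$ be any Lipschitz function with bounded support and $\widehat F(0)=0$. Put $\delta=\widehat F-F$ and $P(r)=\int_r^\infty\delta$. Then

$$\mathbb E\sup_{t\le T}\|\widehat X(t)-X(t)\|^2\le C\Big(\|P\|_\infty^2+\frac1{N'}\|\delta\|^2_{L^2(\rho_T')}\Big).$$

Here $\rho'_T$ is the time-averaged law of $r_{12}$ in the target. The constant depends on $\operatorname{Lip}(\widehat F)$, but not on $N'$.

Thus the error in the *potential* controls large systems. The squared error in the force enters only with weight $1/N'$.

## 4 Extension: singular kernels

Suppose that $\phi$ is only locally $C^s$ on $(0,\infty)$, and take $L=1$. Fix a target whose distances stay in the interior of a compact interval $I\subset(0,\infty)$.

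In the least squares problem, retain the equation of agent $i$ only if $r_{ij}\in I$ for every $j\ne i$. Use $n$ equal cells of $I$, and set $\widehat F=K_{M^{-\gamma}}*\widetilde F$. Let $w_I$ be $(N-1)/N$ times the density of $r_{12}$ on the event that $r_{1j}\in I$ for all $j\ge3$.

**Theorem 4.1.** If the target is regular, with $R=\infty$ in the definition, then Theorem 3.2(a) holds with $w_I$ in place of $w$. Proposition 3.1(b) also holds with $R=\infty$.

The Lennard-Jones potential is analytic, bounded below, and tends to $+\infty$ at zero. Since the energy decreases along (1), collisions do not occur. Hence, for $d\ge2$ and every $N'\ge4$, almost every Lennard-Jones trajectory is predicted at the rate $\sqrt{\log M/M}$ once $I$ is large enough. The training system may have any size $N\ge2$.

## 5 Discussion and Conclusion

Learning an interaction law and predicting with it have different statistical costs. Along a regular trajectory, the leading error is created at finitely many turning events. In large systems, its effect averages out.

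The results have several limits. The horizon $T$ is fixed, positions are observed exactly, and discontinuous kernels are not covered. The upper bounds allow any fixed $L$ and $\sigma\ge0$, but optimality is asserted only for $L=1$ and $\sigma>0$. We do not claim that the power of the logarithm in Theorem 3.4 is sharp.

# Supplemental Information (SI)

Throughout, $M$ is large. Implied constants never depend on $M$. They do not depend on $N'$ either, except in Section 7, where the target is fixed. An event is *negligible* if its probability is $O(M^{-k})$ for every $k$.

Write $g(x)=\phi(|x|)x$. This map is bounded in $C^{1,1}$, uniformly over $\mathcal K$. Let $e_{ij}=(x_j-x_i)/r_{ij}$, and let $\|\cdot\|_w$ denote the norm of $L^2((0,R),w\,dr)$.

## 6 The estimator

Define the information form of one training experiment by

$$\mathcal A(u,v)=\mathbb E\sum_lf_u(X^1(t_l))\cdot f_v(X^1(t_l)).$$

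**Lemma 6.1.** On $(0,R]$, the function $w$ is continuous and $w(r)\asymp r^{d-1}$. Moreover,

$$\mathcal A(u,v)=\langle(\mathrm{Id}+\mathcal T)u,v\rangle_w,\qquad\|\mathcal Tu\|_\infty\lesssim\int|u|w,\qquad\mathcal A(u,u)\asymp\|u\|_w^2 .$$

*Proof.* The training flow is $C^1$, has bounded displacement, and has a Jacobian bounded above and below. Its density at time $t_l$ is therefore continuous and $\lesssim\prod_i(1+|x_i|)^{-d-1}$. This gives the continuity and upper bound for $w$. It also bounds the joint density of $(r_{12},r_{13})$ by $C(rr')^{d-1}$. The lower bound for $w$ comes from $t_1=0$.

Expand the sums over neighbors in $\mathcal A$. Equal neighbors contribute $\langle u,v\rangle_w$. Distinct neighbors contribute an operator $\mathcal T$ whose kernel is bounded relative to $w\otimes w$.

For coercivity, keep only $l=1$ and argue as in [4, Lemma 2.8]. By conditional independence, each cross term is a positive multiple of $\mathbb E\,|\mathbb E[u(r_{12})e_{12}\mid x_1]|^2\ge0$. The diagonal terms are $\gtrsim\|u\|_w^2$. ∎

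Let $\widehat{\mathcal A}$ be the empirical version of $\mathcal A$. Let $A_n$ and $\widehat A_n$ be the corresponding operators on $(\mathcal H_n,\|\cdot\|_w)$.

**Lemma 6.2.** There is an event $\Omega$, determined by the training positions and with negligible complement, on which

$$\widetilde F=F+\beta+\zeta,\qquad\|\beta\|_w^2\lesssim M^{-1-1/(2d)},\qquad\|\widehat A_n-A_n\|=o(1).$$

Given the positions, $\zeta$ is a centered Gaussian element of $\mathcal H_n$ with covariance $\sigma^2\widehat A_n^{-1}/M$. Consequently, writing $\mathbb E'$ for the training expectation restricted to $\Omega$,

$$\mathbb E'\Big(\int\kappa\,(\widetilde F-F)\Big)^2\lesssim\frac1M\int_0^R\frac{\kappa^2}{w}\qquad\text{for every }\kappa.\tag{2}$$

*Proof.* We use the matrix Chernoff inequality [13]. For $M$ i.i.d. positive semidefinite $n\times n$ matrices with mean $\mathrm{Id}$ and norm at most $B$, the average is within $\epsilon\in(0,1)$ of $\mathrm{Id}$, except with probability $2n\exp(-\epsilon^2M/3B)$.

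Every cell has $w$-mass $\asymp1/n$, so $\|u\|_\infty^2\lesssim n\|u\|_w^2$ on $\mathcal H_n$. After conjugation by $A_n^{-1/2}$, the inequality applies with $B\lesssim n$. Taking $\epsilon=(\log M)^{-1/4}$ proves the assertion about $\widehat A_n$.

Let $F_n\in\mathcal H_n$ interpolate $F$ at the left knots, and put $D=F-F_n$. The cell lengths are at most $Rn^{-1/d}$ and sum to $R$. Thus

$$\|D\|_\infty\lesssim n^{-1/d},\qquad\|D\|_w^2\lesssim n^{-1-1/d}.$$

The variable $M\widehat{\mathcal A}(D,D)$ is a sum of independent terms in $[0,Cn^{-2/d}]$, with mean $O(n^{-1/d}\log^2M)$. By Bernstein's inequality, it is at most $M^{-1/(2d)}$ outside a negligible event.

The normal equations give $\widetilde F=F_n+\widehat\Pi D+\zeta$, where $\widehat\Pi$ is the $\widehat{\mathcal A}$-orthogonal projection onto $\mathcal H_n$ and $\zeta$ is as stated. Since $\|\widehat\Pi D\|_w^2\lesssim\widehat{\mathcal A}(D,D)$, we may take $\beta=\widehat\Pi D-D$. ∎

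For our estimator, write

$$\delta=\mathcal S\widetilde F-F,\qquad b=\mathcal SF-F,\qquad P(r)=\int_r^\infty\delta .$$

These functions vanish beyond $R+o(1)$.

**Lemma 6.3.** Fix $c>0$.

(i) Outside a negligible event, $\widehat F=\mathcal S\widetilde F$. Also $\delta\to0$ in $C^1([c,\infty))$ in probability.

(ii) If $r\ge2a_0$ and $r\in[a/2,2a]$, then $|b(r)|\lesssim h_a^s$ and $\mathbb E'\delta(r)^2\lesssim(Ma^{d-1}h_a)^{-1}$. If $r\le2a_0$, then $b(r)^2+\mathbb E'\delta(r)^2\lesssim a_0^2$.

(iii) We have $\mathbb E'P(r)^2\lesssim r^{1-d}/M$. For $r\ge c$, also $|\int_r^\infty b|\lesssim M^{-\gamma(s+1)}$.

*Proof.* The definitions give

$$h_a^{2s+1}\le(Ma^{d-1})^{-1},\qquad Ma^{d-1}h_a^3\gtrsim\log^2M .$$

On $[a/2,2a]$, the function $K_{h_a}*F-F$ is $O(h_a^s)$, its derivative is $O(h_a^{s-1})$, and it has a primitive of size $O(h_a^{s+1})$. Near the lower cutoff, $|F|\lesssim a_0$. These facts give the bounds on $b$ and show that $\operatorname{Lip}(\mathcal SF)\lesssim1$. The remaining bounds in (ii) follow from (2).

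For (iii), integration by parts bounds the bias of $P(r)$ by

$$C\sum_{a\ge r/2}h_a^{s+1}+Ca_0^2\mathbf 1_{r\le2a_0}\lesssim(Mr^{d-1})^{-1/2}.$$

Here we used $\sum_ah_a^{1/2}\lesssim1$ and $a_0^{d+3}\lesssim1/M$. For the random part, apply (2) to $\mathcal S^*\mathbf 1_{(r,\infty)}$, where $\mathcal S^*$ is the adjoint in $L^2(dr)$. This function is bounded and vanishes below $r/8$.

For (i), the functional $u\mapsto(\mathcal Su)'(r)$ has squared norm $\lesssim(a^{d-1}h_a^3)^{-1}\lesssim M/\log^2M$ on $L^2(w)$. Hence $(\mathcal S\beta)'=o(1)$ uniformly, while $(\mathcal S\zeta)'(r)$ is conditionally Gaussian with variance $O(\log^{-2}M)$.

Outside a negligible event, $\|\zeta\|_w\le1$, so $(\mathcal S\zeta)''$ is bounded by a power of $M$. A union bound over a grid of polynomial size now gives $\|(\mathcal S\zeta)'\|_\infty\le(\log M)^{-1/4}$, again outside a negligible event. Both $\mathcal S\beta$ and $\mathcal S\zeta$ vanish at zero, and (i) follows. ∎

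The forces $F$ and $\widehat F$ are uniformly bounded. Negligible events can therefore be ignored in all risk bounds.

Put $\Delta=\widehat X-X$ and $G(t)=\int_0^tf_\delta(X(u))\,du$. When $\widehat F=F+\delta$,

$$\Delta(t)=G(t)+\int_0^t\big[f_{\widehat F}(\widehat X)-f_{\widehat F}(X)\big]\,du .$$

The field $f_{\widehat F}$ has Lipschitz constant at most $2\operatorname{Lip}(\widehat F)$ in $\|\cdot\|$. By Grönwall's inequality,

$$\|\Delta(t)\|\le\|G(t)\|+C\int_0^t\|G(u)\|\,du.\tag{3}$$

## 7 The limit law

**Proof of Theorem 3.2(a).** Put $h=M^{-\gamma}$. Let $2c$ be the smallest distance along the target.

*Step 1: linearization.* Define

$$\Lambda_t(\delta)=\int_0^tJ(t,u)f_\delta(X(u))\,du .$$

Suppose that $\epsilon=\|\delta\|_{C^1([c,\infty))}$ is small. Then (3) gives $\sup\|\Delta\|\lesssim\epsilon$, and

$$\dot\Delta=Df_F(X)\Delta+f_\delta(X)+O(\epsilon\|\Delta\|).$$

Variation of constants and (3) yield

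$$\|\Delta(t)-\Lambda_t(\delta)\|\lesssim\epsilon\int_0^T\|G(u)\|\,du.\tag{4}$$

*Step 2: the weight.* By regularity and compactness, no $\dot r_p$ vanishes at a distance slightly above $R$. On the relevant range of distances, a change of variables therefore gives $\Lambda_t(\delta)=\int\kappa_t\delta$, where

$$\kappa_t(r)=-\frac1{N'}\sum_p\ \sum_{u\le t:\,r_p(u)=r}\frac{J(t,u)\nabla r_p(X(u))}{|\dot r_p(u)|}.$$

Since $\ddot r_p$ is Lipschitz, near a turning event we have

$$|\dot r_p|=\sqrt{2|\ddot r_\tau|\,|r-r_\tau|}\,\big(1+O(|r-r_\tau|^{1/2})\big).$$

In particular, $|\kappa_t(r)|\lesssim1+\sum_\tau|r-r_\tau|^{-1/2}$, uniformly in $t$.

Choose $\vartheta\in C_c^\infty((0,R))$ equal to one near every $r_\tau$. Let $k_\tau(r)=\vartheta(r)|r-r_\tau|^{-1/2}$ where $\ddot r_\tau(r-r_\tau)>0$, and let $k_\tau=0$ elsewhere. If $t$ is not a turning time, adding the two branches at each event gives

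$$\kappa_t=-\frac1{N'}\sum_{u_\tau<t}\sqrt{\frac2{|\ddot r_\tau|}}\,J(t,u_\tau)\nabla r_{p_\tau}(X(u_\tau))\,k_\tau+O(1).\tag{5}$$

*Step 3: bias and remainder.* Times within $\sqrt h$ of a turning time contribute $O(h^{s+1/2})$ to $\Lambda_t(b)$. Elsewhere, write

$$b(r_p)=-\frac1{\dot r_p}\frac d{du}\int_{r_p}^\infty b$$

and integrate by parts. The primitive is $O(h^{s+1})$, while $\sup|\dot r_p|^{-1}$ and $\int\dot r_p^{-2}du$ are $O(h^{-1/2})$ on the relevant set. Hence

$$\Lambda_t(b)=O(h^{s+1/2})=O(M^{-1/2}).$$

Also $|\mathcal S^*\kappa_t|\lesssim1+\sum_\tau(h+|r-r_\tau|)^{-1/2}$. By (2),

$$\mathbb E'\|\Lambda_t(\delta)\|^2\lesssim\frac{\log M}M$$

uniformly in $t$. The same argument, with $J$ replaced by the identity, applies to $G(t)$.

Lemma 6.3(i) now makes the right side of (4) $o_P(\sqrt{\log M/M})$. The contribution of $\beta$ is equally small. This proves the rate, and leaves only $\Lambda_t(\mathcal S\zeta)$ to be identified.

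*Step 4: the variance.* Take a linear combination of the coordinates at the chosen times. By (5), its weight has the form $\kappa=\sum_\tau c_\tau k_\tau+O(1)$. The corresponding combination of $Z$ has variance

$$\mathcal V=\operatorname{Var}\Big(\sum_\tau c_\tau w(r_\tau)^{-1/2}\xi_\tau\Big).$$

Let $k_\tau^h=k_\tau\mathbf 1_{|r-r_\tau|>h}$. Direct integration near $r_\tau$, and the mean value theorem elsewhere, give

$$|\mathcal S^*k_\tau-k_\tau^h|+|K_h*k_\tau-k_\tau^h|\lesssim h\,(h+|r-r_\tau|)^{-3/2}.\tag{6}$$

The right side is bounded in $L^2$. If $\tau$ and $\tau'$ share their Gaussian, continuity of $w$ gives

$$\int\frac{k_\tau^hk_{\tau'}^h}{w}=\frac{1+o(1)}{w(r_\tau)}\log\frac1h .$$

Otherwise this integral is $O(1)$. Thus $\|\mathcal S^*\kappa/w\|_w^2=(\mathcal V+o(1))\log(1/h)$.

Let $\Pi$ be the orthogonal projection of $L^2(w)$ onto $\mathcal H_n$, and put $q=\Pi(\mathcal S^*\kappa/w)$. On the support of $\mathcal S^*\kappa$, the cells have length $O(1/n)$, the function $w$ is uniformly continuous, and $|(\mathcal S^*\kappa)'|\lesssim h^{-2}=o(n)$. Therefore

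$$\|q\|_w^2=(\mathcal V+o(1))\log\frac1h,\qquad\int|q|w\lesssim1 .$$

Lemma 6.1 gives $A_n^{-1}q=q-A_n^{-1}\Pi\mathcal Tq$, and the last term is bounded in $L^2(w)$. By Lemma 6.2, $\langle q,\zeta\rangle_w$ is conditionally centered Gaussian with variance

$$\frac{\sigma^2}M\langle\widehat A_n^{-1}q,q\rangle_w=\big(\sigma^2\gamma\mathcal V+o(1)\big)\frac{\log M}M .$$

The Cramér–Wold device completes the proof. ∎

**Proof of Theorem 3.2(b).** Take $\kappa=v\cdot\kappa_t$, with $c_\tau$ and $\mathcal V$ as above. We may assume $\mathcal V>0$. Fix $0<\gamma'<1/(2s+1)$ and set

$$h=M^{-\gamma'},\qquad H=\sum_\tau\frac{c_\tau}{w(r_\tau)}K_h*k_\tau,\qquad F_\theta=F+\theta H,\qquad|\theta|\le M^{-1/2}.$$

The function $H$ is supported in a fixed compact subset of $(0,R)$, and

$$\|\theta H\|_{C^s}\lesssim M^{-1/2}h^{-s-1/2}=M^{-c'}$$

for some $c'>0$. The kernels $F_\theta(r)/r$ are therefore admissible in the supremum.

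By (6) and Lemma 6.1, both $\mathcal A(H,H)$ and $\int\kappa H$ equal $(\mathcal V+o(1))\log(1/h)$. For the perturbation $\theta H$, we have $\sup\|G\|\lesssim|\theta|\log M$. Thus (4) gives, uniformly in $\theta$,

$$v\cdot X_\theta(t)=v\cdot X(t)+\theta\int\kappa H+O(M^{-1/2-c'}\log M).$$

Since $L=1$, the law of the observed positions does not depend on $\theta$. The Fisher information is $\mathcal I=M\mathcal A(H,H)/\sigma^2$.

Give $\theta$ a squared-cosine prior on its interval, with information $\mathcal I_0=O(M)=o(\mathcal I)$. The van Trees inequality [14] states that the Bayes risk of every estimator of $\theta$ is at least $(\mathcal I+\mathcal I_0)^{-1}$. The Bayes risk for $v\cdot X_\theta(t)$ is consequently at least

$$\big(\sigma^2\gamma'\mathcal V+o(1)\big)\frac{\log M}M .$$

Let $\gamma'\uparrow1/(2s+1)$. ∎

**Proof of the limit law in Theorem 4.1.** The function $w_I$ is continuous and positive on $I$, and the operator $\mathcal T$ for the retained equations has a bounded kernel. Conditionally on $x_1$ and on retention of its equation, the other agents remain i.i.d. The cross terms are therefore nonnegative, and Lemma 6.1 holds on $I$.

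Since $F\in C^s(I)$, the proof of Lemma 6.2 applies unchanged. So do the bias estimates and the $C^1$ convergence in Lemma 6.3, on compact subsets of the interior of $I$. Grönwall's inequality, applied up to an exit time, keeps $\widehat X$ in a small neighborhood of the target with probability tending to one. Steps 1–4 use only that neighborhood. The assertion about regularity is proved in Section 9. ∎

## 8 Optimal rates of transfer

Assume (A), and let $p_t$ be the density of $X(t)$. We control rough test functions through the score $\nabla\log p_t$. Fisher information plays a related role for singular interactions in [12].

**Lemma 8.1.** Uniformly in $N'$, $t,u\le T$, $j,k$ and $a>0$,

$$\Big|\frac{\partial x_j(u)}{\partial x_k(t)}-\mathbf 1_{j=k}\,\mathrm{Id}\Big|\lesssim|t-u|\Big(\mathbf 1_{j=k}+\frac1{N'}\Big),\tag{7}$$

$$\mathbb E\big[\mathbf 1_{r_{12}(t)\le a}\,\big(1+|\nabla_k\log p_t(X(t))|^2\big)\big]\lesssim a^d.\tag{8}$$

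*Proof.* The derivatives $D_j=\partial x_j(u)/\partial x_k(t)$ satisfy $|\dot D_j|\lesssim|D_j|+N'^{-1}\sum_i|D_i|$. Apply Grönwall's inequality first to the sum and then to each term. This proves (7).

All agents follow the single time-dependent field $x\mapsto N'^{-1}\sum_jg(x_j(t)-x)$. Its flow $\Psi_t$ on $\mathbb R^d$ is bi-Lipschitz with a deterministic constant. In particular, $r_{12}(t)\asymp r_{12}(0)$.

Liouville's formula reads

$$\log p_t(X(t))=\sum_j\log\mu(x_j(0))-\int_0^t\operatorname{div}f_F(X(u))\,du .$$

Since $g\in C^{1,1}$, we have $|\nabla_j\operatorname{div}f_F|\lesssim1$. Put $S_j=|\nabla\log\mu(x_j(0))|$. By (7), almost surely

$$|\nabla_k\log p_t(X(t))|\lesssim1+S_k+\frac1{N'}\sum_jS_j .$$

For every $j$, we have $\mathbb E[\mathbf 1_{r_{12}(0)\le Ca}(1+S_j^2)]\lesssim a^d$. To see this, integrate first over one of $x_1(0),x_2(0)$ whose index is not $j$, using boundedness of $\mu$. This proves (8). ∎

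**Proof of Proposition 3.5.** Fix $t$. For $j\ge2$, put

$$B_j=\delta(r_{1j})e_{1j}=-\nabla_jP(r_{1j}),\qquad B=\frac1{N'}\sum_{j\ge2}B_j,\qquad B^{(j)}=B-\frac{B_j}{N'}.$$

Here $B=f_\delta(X)_1$, and $B^{(j)}$ does not involve the coordinate $x_j$. Integration by parts in that coordinate gives

$$\mathbb E[B_j\cdot B^{(j)}]=\mathbb E\big[P(r_{1j})\,\nabla_j\log p_t\cdot B^{(j)}\big].$$

Set $\alpha_t^2=\mathbb E[P(r_{12})^2|\nabla_2\log p_t|^2]$. Exchangeability and Cauchy–Schwarz yield

$$\|B\|_{L^2}^2\le\alpha_t\Big(\|B\|_{L^2}+\frac{\|B_2\|_{L^2}}{N'}\Big)+\frac{\|B_2\|_{L^2}^2}{N'}.$$

Absorb $\|B\|_{L^2}$ into the left side and use (3):

$$\mathbb E\sup_{t\le T}\|\Delta(t)\|^2\lesssim\int_0^T\Big(\alpha_t^2+\frac{\mathbb E\,\delta(r_{12}(t))^2}{N'}\Big)dt.\tag{9}$$

The pointwise score bound in Lemma 8.1 gives $\alpha_t\lesssim\|P\|_\infty$. ∎

**Proof of Theorem 3.3.** *Upper bound.* Apply $\mathbb E'$ to (9), and split the distances into dyadic intervals. Lemma 6.3 and (8) give

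$$\mathbb E'\alpha_t^2\lesssim\frac1M\sum_{a\le4R}a^{1-d}a^d\lesssim\frac1M,$$

$$\mathbb E'\mathbb E\,\delta(r_{12}(t))^2\lesssim a_0^{d+2}+\sum_{a_0\le a\le4R}\frac a{Mh_a}\lesssim M^{\gamma-1}.$$

This is the stated bound.

*Lower bound.* Use priors $F_\theta=\sum_\ell\theta_\ell b_\ell$ with independent uniform signs and $\|b_\ell\|_w^2\lesssim1/M$. Changing one sign changes the law of the data by a bounded Kullback–Leibler divergence. The two-point testing bound therefore gives $\mathbb E\operatorname{Var}(\theta_\ell\mid\text{data})\ge c$.

Let $\Gamma$ be the Gram matrix of the $b_\ell$ for the quadratic form

$$\mathbb E\|f_u(X(0))\|^2=\frac{N'-1}{N'^2}\mathbb E\,u(r_{12})^2+\frac{(N'-1)(N'-2)}{N'^2}\,\mathbb E\big|\mathbb E[u(r_{12})e_{12}\mid x_1]\big|^2.\tag{10}$$

Since $X(0)$ is independent of $\theta$ and the data, the Bayes risk for $f_{F_\theta}(X(0))$ is

$$\mathbb E\operatorname{tr}\big[\Gamma\operatorname{Cov}(\theta\mid\text{data})\big]\ge c\,\lambda_{\min}(\Gamma)\,\#\{\ell\}.$$

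Grönwall's inequality also gives

$$\|X(T)-X(0)-Tf_{F_\theta}(X(0))\|\lesssim\operatorname{Lip}(F_\theta)\,\|f_{F_\theta}(X(0))\|.$$

In both constructions below, $\operatorname{Lip}(F_\theta)\to0$ and $\operatorname{tr}\Gamma\lesssim\lambda_{\min}(\Gamma)\#\{\ell\}$. The mean square of this remainder is $o(\operatorname{tr}\Gamma)$, so the lower bound passes to $X(T)$.

First take one function, $b_1(r)=M^{-1/2}r\phi_1(r)$, where $\phi_1\in\mathcal K$ is nonnegative and positive near zero. The mean field of $\phi_1$ is nonzero in $L^2(\mu)$. Indeed, for $v(x)=x/\sqrt{1+|x|^2}$, its inner product with $-2v$ is

$$\iint\phi_1(|y-x|)\,(y-x)\cdot(v(y)-v(x))\,\mu(x)\mu(y)\,dx\,dy>0 .$$

By (10), $\Gamma\asymp1/M$, uniformly in $N'$. This gives the term $1/M$.

Next put $h=M^{-1/(2s+1)}$. We may assume $N'\le1/h$, since otherwise the first term dominates. Choose a compact interval in $(0,R)$ on which $r_{12}(0)$ has density bounded below. Place $\asymp1/h$ disjoint smooth bumps $b_\ell$ in it, of width $h$ and height $c_0h^s$. For small $c_0$, all the resulting kernels belong to $\mathcal K$. By (10),

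$$\lambda_{\min}(\Gamma)\gtrsim\frac{h^{2s+1}}{N'},\qquad\Gamma_{\ell\ell}\lesssim\frac{h^{2s+1}}{N'}+h^{2s+2}\lesssim\frac{h^{2s+1}}{N'}.$$

The risk is therefore $\gtrsim h^{2s}/N'$. ∎

## 9 Turning events in systems of arbitrary size

### 9.1 Many agents influence each distance

Put $y=x_2-x_1$, $e=y/|y|$ and $z_k=x_k-x_1$. The relative radial velocity is

$$V(X):=\dot r_{12}=\frac1{N'}\Big(-2F(|y|)+\sum_{k\ge3}U_y(z_k)\Big),\qquad U_y(z)=e\cdot[g(z-y)-g(z)].$$

The function $W(y,z)=\nabla U_y(z)/|y|$ is bounded. As a function of $(|y|,e,z)$ with $z\ne0$, it extends continuously to $|y|=0$, with value $-\nabla(e\cdot Dg(z)e)$.

Call a cube $Q\subset\{|z|<R\}$ of the grid $\eta\mathbb Z^d$ *active for $y$* if one coordinate of $W(y',z')$ has absolute value at least $\eta$ whenever $|y'-y|\le\eta|y|$ and $\operatorname{dist}(z',Q)\le\eta$.

**Lemma 9.1.** Assume (B). There are $\eta,c_1>0$ and a permutation-invariant event $\mathcal G$, determined by $X(0)$, with $\mathbb P(\mathcal G^c)\le Ce^{-cN'}$ and the following property. On $\mathcal G$, at every time when $0<|y|\le8R$, at least $c_1N'$ of the $z_k$, $k\ge3$, lie in cubes active for $y$.

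*Proof.* We first show that $W(y,\cdot)$ cannot vanish on an open subset of $\{|z|<R\}$. Write $\phi(r)=\varphi(r^2)$, $\alpha=|z|^2$ and $\alpha'=|z-y|^2$. For $y\ne0$,

$$-2|y|U_y=|y|^2\big(\varphi(\alpha)+\varphi(\alpha')\big)+(\alpha-\alpha')\big(\varphi(\alpha)-\varphi(\alpha')\big).$$

Since $d\ge2$, the variables $\alpha,\alpha'$ vary independently off the line $\mathbb Ry$. Suppose that the right side is constant on a rectangle. Its mixed derivative gives $\varphi'(\alpha)+\varphi'(\alpha')=0$, so $\varphi'(\alpha)$ is constant. Its second derivative in $\alpha$ then gives $\varphi'(\alpha)=0$, contradicting (B).

For $|y|=0$, use $e\cdot Dg(z)e=\varphi(\alpha)+2\varphi'(\alpha)(e\cdot z)^2$. Constancy on an open set again forces $\varphi'=0$.

Fix a radius $\varrho>0$. By continuity, and compactness in $|y|$, $e$ and the center of the ball, the following holds for small enough $\eta$. Every ball of radius $\varrho$ in $\{|z|<R\}$ contains a cube active for $y$, for each $0<|y|\le8R$.

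Let $\mathcal O=\{\mu>0\}$. This set is open, bounded and convex, and $\Psi_t$ is uniformly bi-Lipschitz. Hence $\Psi_t(\mathcal O)\cap\{|x-x_1(t)|<R\}$ contains a ball of a fixed radius $\varrho$. It therefore contains $x_1(t)+Q$ for some active $Q$. The preimage of this cube contains a ball of a fixed radius $\eta'$ inside $\mathcal O$.

Let $\mathcal G$ be the event that every ball of radius $\eta'$ inside $\mathcal O$ initially contains at least $c_1N'+2$ agents. Every such ball contains a member of a fixed finite family of balls of positive $\mu$-mass. For small $c_1$, Hoeffding's inequality gives the probability bound. ∎

After increasing $C$, we may take $\mathcal G=\varnothing$ for $N'$ below any fixed threshold.

**Proof of Proposition 3.1.** Among configurations of distinct agents, $\Sigma=\{V=0,\ \nabla V\ne0\}$ is a $C^1$ hypersurface. Consider the map that sends $(X,t)\in\Sigma\times\mathbb R$ to the point obtained by flowing $X$ backward for time $t$. It is a $C^1$ map between manifolds of equal dimension. It is critical exactly where $\ddot r_{12}=\nabla V\cdot f_F=0$. By Sard's theorem, almost no trajectory meets such a point.

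At the remaining points of $\Sigma$, the vector $f_F$ is orthogonal to $\nabla r_{12}$ but not to $\nabla V$. The additional condition $r_{12}=R$ therefore defines a set of codimension two, which almost every trajectory avoids. The set $\Sigma$ is itself null, which handles time zero. It remains to exclude $\{V=0,\ \nabla V=0\}$.

For (a), Lemma 9.1 shows that $\nabla V\ne0$ at all relevant times on $\mathcal G$. The same argument applies to every pair.

For (b), including the case $R=\infty$, a nonzero constant kernel gives $V=-\phi r_{12}\ne0$. Otherwise, the first calculation in Lemma 9.1 shows that, for every $y$, the analytic set $\{\nabla U_y=0\}$ has dimension at most $d-1$. The condition $\nabla V=0$ puts both $z_3$ and $z_4$ in this set. It therefore defines an analytic set of codimension at least two. Such a set is a countable union of submanifolds of codimension at least two, and almost every trajectory avoids it.

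For (c), fix $r\in(0,R)$. Choose $z$ with $F(|z|)\ne0$ and $\sqrt{|z|^2+r^2}>\max\operatorname{supp}F$, and a unit vector $e\perp z$. Place $x_1=0$, $x_2=re$, and all other agents at $z$. Up to $O(1/N')$, agent 1 has velocity $g(z)$ and acceleration parallel to $z$, while agent 2 has zero velocity and acceleration. Thus

$$\dot r_{12}=O(1/N'),\qquad\ddot r_{12}=F(|z|)^2/r+O(1/N').$$

Since $\ddot r_{12}$ is Lipschitz uniformly in $N'$, the function $\dot r_{12}$ has a nearby simple zero when $N'$ is large. Shift this zero into $(0,T)$. It persists under small changes of the initial condition. ∎

### 9.2 A bound uniform in the number of agents

We need an elementary sublevel estimate. Let $k\ge2$, and let $\mathcal D$ be an event requiring $x_k(u)-x_1(u)$ to lie in a cube of side $\ell$, together with conditions on the other agents at time $u$. Suppose that one coordinate derivative of a function $\Xi(X(u))$ with respect to $x_k$ has constant sign on each such cube and absolute value at least $m$. Then

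$$\mathbb P(\mathcal D,\ |\Xi|\le\lambda)\le\frac{2\lambda}m\,\mathbb E\big[\mathbf 1_{\mathcal D}\,(\ell^{-1}+|\nabla_k\log p_u|)\big].\tag{11}$$

Indeed, on each segment of the cube in that coordinate direction, the sublevel set has length at most $2\lambda/m$, while $\sup p_u\le\int(\ell^{-1}p_u+|\nabla_kp_u|)$. Integrating over the remaining coordinates proves (11).

**Lemma 9.2.** Assume (B). There is $\theta_0>0$ such that, for $a\le4R$, $\lambda>0$ and $0<|u-u'|\le\theta_0$,

$$\mathbb P\big(\mathcal G,\ r_{12}(u)\in[a/2,2a],\ |r_{12}(u)-r_{13}(u')|\le\lambda\big)\lesssim\lambda a^{d-1},\tag{12}$$

$$\mathbb P\big(\mathcal G,\ r_{12}(u)\in[a/2,2a],\ |r_{12}(u)-r_{12}(u')|\le\lambda\big)\lesssim a^d\min\Big\{1,\frac{N'\lambda}{a|u-u'|}\Big\}.\tag{13}$$

*Proof.* Regard all quantities as functions of $X(u)$.

For (12), cover the annulus $a/2\le|y|\le2a$ by a bounded number of cubes of side $ca$. On each cube, one coordinate derivative of $r_{12}(u)$ with respect to $x_2$ has constant sign and size at least $1/(2\sqrt d)$. By (7), the corresponding derivative of $r_{13}(u')$ is $O(1/N')$. For $N'$ above a fixed threshold, (11) applies with $m\asymp1$ and $\ell\asymp a$. Now use (8).

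For (13), fix $k\ge3$ and write $\partial=\partial/\partial x_k(u)$ and $\theta=|t-u|$. By (7),

$$\partial z_j(t)=\mathbf 1_{j=k}(\mathrm{Id}+O(\theta))+O(\theta/N').$$

Differentiate the equation

$$N'\dot y=-2g(y)+\sum_{j\ge3}[g(z_j-y)-g(z_j)].$$

Since $Dg$ is Lipschitz, we obtain $|\frac d{dt}\partial y|\lesssim|\partial y|+|y|/N'$. Thus $\partial y(t)=O(\theta|y|/N')$. In the variables $(y,z_3,\dots)$ we have $\nabla_yV=O(1)$ and $\nabla_{z_j}V=|y|W(y,z_j)/N'$. Therefore

$$\partial\,[V(X(t))]=\frac{|y(t)|}{N'}\big(W(y(t),z_k(t))+O(\theta)\big).$$

During this time, $y$ moves by $O(\theta|y|)$ and $z_k$ by $O(\theta)$. Suppose that $z_k(u)$ lies in a cube active for $y(u)$. For small $\theta_0$, integration in time shows that one coordinate derivative of $r_{12}(u')-r_{12}(u)$ has constant sign throughout the cube and size $\gtrsim a|u-u'|/N'$.

By Lemma 9.1, when $r_{12}(u)\in[a/2,2a]$,

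$$\mathbf 1_{\mathcal G}\le\frac1{c_1N'}\sum_{k\ge3}\sum_Q\mathbf 1\{Q\text{ is active for }y(u),\ z_k(u)\in Q\}.$$

The number of cubes is bounded, and activity does not depend on $x_k$. Apply (11) and (8) to each term. This gives the second bound in the minimum in (13). The first is (8). ∎

**Proof of Theorem 3.4.** By (3), exchangeability, and subdivision of $[0,T]$, it suffices to bound the mean square on $\mathcal G$ of $\int_If_\delta(X(u))_1\,du$, for time intervals $I$ of length at most $\theta_0$.

Since $s\ge2$ and $\gamma=1/4$, Lemma 6.3 and (8) bound the contribution of $b$ by

$$C\sup_u\mathbb E\,b(r_{12}(u))^2\lesssim a_0^{d+2}+\sum_aa^dh_a^4\lesssim\frac{\log^2M}M .$$

The remaining contribution is $\int\mathcal S(\widetilde F-F)\,d\omega$, where $\omega$ is the vector measure defined by

$$\int v\,d\omega=\frac1{N'}\sum_{j\ge2}\int_Iv(r_{1j}(u))\,e_{1j}(u)\,du .$$

Condition on the target and apply (2) to $\mathcal S^*\omega$. The dyadic pieces have bounded overlap. After averaging over the target, the mean square is at most

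$$\frac CM\sum_a\frac{a^{1-d}}{h_aN'^2}\sum_{j,k\ge2}\iint_{I^2}\mathbb P\big(\mathcal G,\ r_{1j}(u)\in[a/2,2a],\ |r_{1j}(u)-r_{1k}(u')|\le2h_a\big)\,du\,du'.$$

By (12), the terms with $j\ne k$ contribute $O(1/M)$ for each $a$. For $j=k$, (13) bounds the double integral by $CN'h_aa^{d-1}\log M$. There are fewer than $N'$ such terms, so they contribute $O(\log M/M)$ for each $a$. Summing over the $O(\log M)$ dyadic scales completes the proof. ∎
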